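# From Imagined Data to Finite Memory: The Optimal Regret of Finite-State Universal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can an agent with $K$ memory states predict an arbitrary sequence? For binary outcomes and deterministic agents, Meron and Feder (2004) placed the optimal per-step regret between $K^{-4/5}$ and $K^{-2/3}$, under both logarithmic and square loss. We show that it is $\Theta(K^{-4/5})$. More generally, on any finite alphabet and against any irreducible Markov class with $D$ free parameters, it is $\Theta(K^{-(2D+2)/(D(2D+3))})$. Both halves of the proof rest on joint predictive distributions. Our agent stores an imagined dataset and forgets whole blocks that it predicts well jointly. Our lower bound shows that the joint predictions of many states must determine the parameters to high precision. The same analysis closes the logarithmic gap that Meron and Feder left for randomized agents.

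## 1 Introduction

Consider an agent that reads an unending stream of outcomes and assigns probabilities to each one before seeing it. With unlimited memory, it can count outcomes and eventually do as well as the best fixed model in hindsight. With finitely many states it has to forget, and it pays a positive regret per step forever. Under logarithmic loss, this regret is the redundancy of an adaptive compressor with a finite-state probability model.

The question of how many states a universal predictor needs goes back at least to the survey of Merhav and Feder (1998). Meron and Feder (2004) studied it for binary sequences and constant comparators. For deterministic agents they proved an upper bound of $O(K^{-2/3})$ and a lower bound of $\Omega(K^{-4/5})$. For randomized agents under logarithmic loss they proved $O((\log K)/K)$ and $\Omega(1/K)$. To our knowledge, both gaps have remained open.

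We close them using two ideas of Wen et al. (2021), who study joint predictions in Bayesian decision problems. First, an incremental agent is constrained by its joint predictions even when only its marginal predictions are scored (their Theorem 4.1). Second, an agent can act on the posterior given a finite imagined dataset, in place of the posterior given its history (their Algorithm 1). We carry both ideas over to arbitrary sequences.

For the upper bound, our agent adds each real outcome to an imagined dataset and occasionally removes a block of outcomes. Up to a bounded term, its cumulative marginal loss on the real sequence equals its cumulative joint loss on the removed blocks. The agent chooses those blocks. Saving memory thus becomes a problem of finding short blocks that resemble the dataset, which we solve with the geometry of numbers.

For the lower bound, a marginal prediction reveals only the parameters of the current context. We show that low regret also forces accurate predictions along every short continuation. These joint predictions identify all the parameters, and so prevent different environments from sharing states.

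Section 2 formulates the problem and states the main result. Section 3 presents the agents, and Section 4 the lower bound. Section 5 reviews related work and Section 6 concludes. Complete proofs are in the appendices.

## 2 Evaluating finite-state agents

### 2.1 Problem formulation

Outcomes $y_1,y_2,\ldots$ lie in an alphabet $\mathcal Y$ of size $m\ge2$. We make no probabilistic assumption about them.

The comparison class is described by a finite set $V$ of *contexts*, an initial context $v_0$, and a known update $v_{t+1}=v_t\cdot y_{t+1}$. We view $(v,y)$ as an edge from $v$ to $v\cdot y$, write $E=V\times\mathcal Y$, and assume that this graph is strongly connected. An *environment* $\theta=(\theta_v)_{v\in V}$ assigns a distribution on $\mathcal Y$ to each context. It has
$$D=|V|(m-1)$$
free parameters. Constant predictors correspond to $|V|=1$, and Markov predictors of order $k$ to $V=\mathcal Y^k$.

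The loss is either logarithmic, $\ell(p,y)=-\log p(y)$, or square, $\ell(p,y)=\|p-\mathbf 1_y\|_2^2$. For a count vector $a\in\mathbb R_+^E$, let $a_v=\sum_ya_{vy}$ and $|a|=\sum_va_v$, and define
$$L(\theta,a)=\sum_{v,y}a_{vy}\,\ell(\theta_v,y),\qquad L^*(a)=\min_\theta L(\theta,a).$$
The function $L^*$ is nonnegative, continuous, nondecreasing, positively homogeneous and superadditive. With $\theta^a_v(y)=a_{vy}/a_v$, we have
$$L(\theta,a)-L^*(a)=\sum_{v:\,a_v>0}a_v\,\mathbf d(\theta^a_v,\theta_v),\tag{1}$$
where $\mathbf d$ is KL-divergence for logarithmic loss and squared Euclidean distance for square loss.

A deterministic *$K$-state agent* has at most $K$ states, an initial state $s_0$, a time-invariant update $s_{t+1}=f(s_t,y_{t+1})$, and a prediction $p_s$ for each state. If $N$ counts the edges traversed by $y_{1:T}$, then
$$\mathrm{Regret}(y_{1:T})=\sum_{t=0}^{T-1}\ell(p_{s_t},y_{t+1})-L^*(N).$$
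The agent's *regret rate* is $\limsup_{T\to\infty}\max_{y_{1:T}}\mathrm{Regret}(y_{1:T})/T$. Let $R^*(K)$ be the infimum of this rate over deterministic $K$-state agents.

Throughout, $C$ is a positive constant that may change from line to line. All constants, including those in asymptotic notation, depend only on the context graph.

**Theorem 2.1.** *Under logarithmic loss and under square loss,*
$$R^*(K)=\Theta\big(K^{-\alpha}\big),\qquad\text{where}\quad\frac1\alpha=D+\frac{D}{2D+2}.$$
*In particular, $R^*(K)=\Theta(K^{-4/5})$ for binary outcomes and constant comparators.*

The theorem follows from Theorems 3.1 and 4.1 below. For binary first-order Markov comparators it gives $K^{-3/7}$. Running a separate optimal agent in each of the two contexts would guarantee only $K^{-2/5}$.

### 2.2 Marginal vs. joint predictions

Place independent uniform priors on the $\theta_v$. Given a dataset with counts $n\in\mathbb N^E$, the marginal prediction in context $v$ is Laplace's rule,
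$$p(y)=\frac{n_{vy}+1}{n_v+m}.\tag{2}$$
The joint predictive probability of a block with counts $a$ is
$$P(a\mid n)=\mathbb E\Big[\prod_{v,y}\theta_v(y)^{a_{vy}}\,\Big|\,n\Big]=e^{\Phi(n)-\Phi(n+a)},\qquad \Phi(n)=-\log\mathbb E\prod_{v,y}\theta_v(y)^{n_{vy}}.$$

Suppose an agent predicts by (2), adds each observed edge to $n$, and sometimes subtracts a block. Let $a^i$ be the $i$th block and $n^i$ the counts just before its removal. Each observation raises $\Phi$ by exactly the logarithmic loss incurred, so
$$\sum_{t=0}^{T-1}\ell(p_{s_t},y_{t+1})=\Phi(n_{\rm final})-\Phi(n_{\rm initial})-\sum_i\log P(a^i\mid n^i-a^i).\tag{3}$$
If $n$ stays bounded, the removed blocks have the same total counts as the real sequence, up to a bounded difference. The regret rate is therefore small whenever each removed block is predicted almost as well as its own best model would predict it.

A coin illustrates why blocks are needed. Suppose that 299 tails and 199 heads remain after the removal, so that (2) gives heads probability $2/5$.

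| Removed block $a$ | $\big(-\log P(a\mid n)-L^*(a)\big)/\lvert a\rvert$ |
|---|---|
| one head | 0.92 |
| one tail | 0.51 |
| two heads and three tails | 0.001 |

Either single outcome is expensive to forget, while five suitable outcomes together are almost free. Longer blocks can match the dataset better, but the agent needs more states to accumulate them.

## 3 Prediction with imagined data

### 3.1 Forgetting representative blocks

A *circulation* is a vector in $\mathbb R^E$ whose inflow equals its outflow at every context. When $|V|=1$, every vector is a circulation.

Given counts $n$, write $b_e=n_e+1$. A nonnegative integer circulation $a$ is *representative* of $n$ if, for some $\lambda\in(0,1/2]$,
$$a_e\le b_e/2\quad\text{and}\quad|a_e-\lambda b_e|\le3\lambda\sqrt{b_e}\qquad\text{for all }e\in E.\tag{4}$$
The first inequality and integrality ensure that $n-a\ge0$.

> **Algorithm 1: Block forgetting**
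>
> **Input:** dataset size $\tau$.
>
> **Forget:** while some representative block $a$ has $|n|-|a|\ge\tau$, subtract the lexicographically first such block from $n$.
>
> **Initialization:** set $v=v_0$, let $n$ be a nonnegative integer circulation with $|n|\ge\tau$, and run Forget.
>
> **for** $t=0,1,2,\ldots$
> 1. Predict by (2) and observe $y$.
> 2. Increase $n_{vy}$ by one and replace $v$ by $v\cdot y$.
> 3. Run Forget.

The agent's state is the pair $(v,n)$ held when it predicts. Forget is part of the transition function and can be tabulated in advance.

**Theorem 3.1.** *For every integer $\tau\ge36|E|$, Algorithm 1 has at most $C\tau^{D+D/(2D+2)}$ states. Under either loss, for every $T$ and every sequence,*
$$\mathrm{Regret}(y_{1:T})\le C\Big(\frac T\tau+\tau\log\tau\Big).$$

Taking $\tau$ to be a small multiple of $K^\alpha$ gives the upper bound in Theorem 2.1. For bounded $K$, the uniform predictor suffices.

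### 3.2 Proof sketch for Theorem 3.1

Condition (4) makes the joint loss on a block exceed $L^*(a)$ by only $O(|a|/\tau)$. The regret bound then follows from (3).

A state of size $\tau+j$ has no representative block of length at most $j$. Away from the boundary, a block is representative when its frequencies are within about $\tau^{-1/2}$ of those of the dataset. There are about $j^{D+1}$ blocks of length at most $j$, and each serves a fraction $\tau^{-D/2}$ of the datasets. One therefore expects few states once $j$ exceeds $\tau^{D/(2D+2)}$. Each smaller $j$ contributes $O(\tau^D)$ states. Appendix A makes this count rigorous, including near the boundary.

### 3.3 Randomized agents

A randomized agent may use fresh random bits in each update. Its regret rate is defined using expected regret on each fixed sequence. Such an agent can forget one imagined outcome at a time, because a random outcome is representative on average.

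**Proposition 3.2.** *For binary outcomes, constant comparators and logarithmic loss, some randomized $K$-state agent has regret rate at most $\log(1+1/K)$.*

The agent is the imaginary sliding window of Ryabko (1996), combined with Laplace's rule. Appendix C analyzes it on arbitrary sequences using (3). Meron and Feder (2004) proved that every randomized $K$-state agent in this setting has regret rate $\Omega(1/K)$. The optimal rate is therefore $\Theta(1/K)$.

## 4 Relating joint predictions to memory

### 4.1 A matching lower bound

The next result applies to every deterministic agent, however it represents its knowledge.

**Theorem 4.1.** *There is $R_0>0$ such that, under either loss, a deterministic $K$-state agent with regret rate at most $R\in(0,R_0]$ satisfies*
$$K\ge C^{-1}R^{-D-D/(2D+2)}.$$

### 4.2 Proof sketch for Theorem 4.1

Fix an environment $\theta$. At each step, with equal probabilities, either sample an outcome from $\theta$ or choose the outcome that the agent most underpredicts relative to $\theta$. Low regret forces the agent's marginal predictions to lie within $O(R)$ of $\theta$ on average.

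Every short continuation has probability bounded away from zero under this process. Hence a typical state also makes accurate joint predictions of order $|V|$. These visit every context, so they determine all of $\theta$ to within $O(R)$. A single state can thus serve only a volume $O(R^D)$ of environments.

Each environment also needs many states. The process decomposes into simple cycles, and a typical cycle has empirical frequencies within $O(\sqrt R)$ of $\theta$. For at least half of the environments, such a cycle must have length $\Omega(R^{-D/(2D+2)})$. Combining the two counts gives the theorem. Appendix B contains the details.

## 5 Related work

Finite-state universal coding of binary sequences was studied by Rajwan and Feder (2000) and by Meron and Feder (2004), whose paper is the closest to ours. Their $O(K^{-2/3})$ agent stores a rounded exponential moving average, so its state is just its marginal prediction. Their lower bound uses threshold sequences and the lengths of the cycles that these induce. Theorem 4.1 for $D=1$ is their result, and our proof builds on their approach. What we add to it is the randomized adversary and the use of joint predictions, which handle general Markov classes. Ingber and Feder (2006) refined the binary constructions and lower bound. For real-valued outcomes under square loss, Dar and Feder (2014) showed that $K^{-2/3}$ is optimal. Theorem 2.1 shows that binary outcomes admit a strictly better exponent.

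Count-based forgetting has a long history in compression, through random deletion (Ryabko, 1996) and periodic scaling of counts (Howard and Vitter, 1992). Algorithm 1 can remove much shorter blocks than periodic halving does, and this is the source of its savings. The size of the smallest denominator in a short interval or small ball is a classical topic (Kruyswijk and Meijer, 1977; Marklof, 2024). Appendix A proves the version that we need.

A separate literature assumes independent samples. Leighton and Rivest (1986) and Berg et al. (2021) show that the optimal squared error for estimating the bias of a coin is $\Theta(1/K)$, for randomized and deterministic machines respectively. Berg et al. (2024) survey the area. More recently, Wu et al. (2026) bound the Fisher information retained in streaming mean estimation, and Feng and Meng (2026) study recursive memory for known stochastic laws. These settings differ from regret on arbitrary sequences.

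## 6 Conclusion

We have determined, up to constant factors, the optimal regret rate of deterministic finite-state prediction for every finite alphabet and irreducible Markov class. We have also determined the randomized rate for binary outcomes and constant comparators under logarithmic loss. Although only marginal predictions are scored, joint predictions indicate both what an agent can forget and what it must keep. We have not determined the leading constants, or the randomized rate for larger classes.

---

# Appendices

Let $\mathcal U$ be the space of circulations, with Euclidean norm $\|\cdot\|$. Its dimension is $|E|-|V|+1=D+1$. The integer circulations form a full-rank lattice $\Lambda$ in $\mathcal U$. We write $\Lambda_+$ for its nonnegative elements and $\Lambda^*\subset\mathcal U$ for its dual lattice.

We use three standard facts. For the first two, see Schrijver (2003, Chapters 10–11). The third is Khinchine's flatness theorem; see Kannan and Lovász (1988).

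- **Decomposition.** A nonnegative circulation on a finite directed graph is a nonnegative combination of simple cycles. A nonnegative integer unit flow from $v_0$ to $v$ is a simple path plus a nonnegative integer circulation.
- **Rounding.** For every circulation $u$, there is an integer circulation $a$ with $\lfloor u_e\rfloor\le a_e\le\lceil u_e\rceil$ for all $e$.
- **Flatness.** If a convex body $\mathcal K\subset\mathcal U$ contains no point of $\Lambda$, then some nonzero $k\in\Lambda^*$ satisfies $\max_{\mathcal K}\langle k,\cdot\rangle-\min_{\mathcal K}\langle k,\cdot\rangle\le\omega$, where $\omega$ depends only on the dimension.

## A Proof for Theorem 3.1

### A.1 The dataset stays bounded

The algorithm maintains $|n|\ge\tau\ge36|E|$. By (4) and Cauchy–Schwarz, every representative block satisfies
$$|a|\ge\lambda|b|-3\lambda\sqrt{|E|\,|b|}\ge\lambda|b|/2\ge\lambda\tau/2.\tag{5}$$
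In particular $a\neq0$, so Forget terminates.

The vector $n$ is always a unit flow from $v_0$ to the current context, or a circulation if the two coincide. Write it as a simple path, possibly empty, plus $z\in\Lambda_+$. Then
$$b_e-z_e\in\{1,2\},\qquad |n|-|V|<|z|\le|n|.\tag{6}$$

Round $z/2$ to an integer circulation $a\ge0$. By (6), $(b_e-3)/2\le a_e\le b_e/2$, so $a$ is representative with $\lambda=1/2$. Moreover, $|n|-|a|\ge(|n|-|E|)/2$. This block can therefore be removed whenever $|n|\ge2\tau+|E|$. Consequently every state satisfies
$$\tau\le|n|\le3\tau.\tag{7}$$

### A.2 The regret bound

For logarithmic loss, let $\Phi$ be as in Section 2.2. For square loss, let
$$\Phi(n)=L^*(b)+2\sum_v\sum_{i=1}^{b_v}\frac1i.$$
In both cases $0\le\Phi\le C\tau\log\tau$ at every state.

In both cases, the loss on an observation is also at most the increase in $\Phi$ when that observation is added. For logarithmic loss this is an equality. For square loss, the update formula for a sum of squared deviations shows that $L^*(b)$ increases by $\ell\, b_v/(b_v+1)$, where $\ell\le2$ is the loss incurred. The second term increases by $2/(b_v+1)$, which covers the remainder.

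**Lemma A.1.** *If $|n|\ge\tau$ and $a$ is representative of $n$, then*
$$\Phi(n)-\Phi(n-a)\le L^*(a)+160|E|\,|a|/\tau.$$

*Proof.* Put $b'=b-a$ and $\theta'=\theta^{b'}$. By (4), $b'_e\ge b_e/2$ and $a_e\le4\lambda b_e$, so
$$a_e\le8\lambda b'_e.\tag{8}$$
Let $\lambda'=\lambda/(1-\lambda)\le2\lambda$ and $g=\lambda'b'$. Then $a-g=(a-\lambda b)/(1-\lambda)$, and hence
$$\frac{(a_e-g_e)^2}{g_e}\le\frac{9\lambda'^2b_e}{\lambda'b'_e}\le36\lambda.$$
Using $x-y\le x\log(x/y)\le x(x-y)/y$ for $x\ge0$ and $y>0$, we obtain
$$
\begin{aligned}
\sum_va_v\,\mathbf d_{\rm KL}(\theta^a_v\|\theta'_v)
&=\sum_ea_e\log\frac{a_e}{g_e}-\sum_va_v\log\frac{a_v}{g_v}\\
&\le\sum_e\frac{(a_e-g_e)^2}{g_e}\le36|E|\lambda.
\end{aligned}\tag{9}
$$

Consider logarithmic loss. Given counts $n-a$, the posterior of $\theta_v$ is Dirichlet with parameters $(b'_{vy})_y$. Let $\psi$ be the digamma function. Then
$$
\begin{aligned}
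\Phi(n)-\Phi(n-a)&=-\log P(a\mid n-a)\\
&\overset{(a)}\le\sum_{v,y}a_{vy}\big(\psi(b'_v)-\psi(b'_{vy})\big)\\
&\overset{(b)}\le L(\theta',a)+\sum_e\frac{a_e}{b'_e}
\overset{(c)}\le L^*(a)+44|E|\lambda.
\end{aligned}
$$
Here (a) is Jensen's inequality, (b) uses $\log x-1/x\le\psi(x)\le\log x$, and (c) uses (1), (8) and (9).

Consider square loss. We have $L^*(b)\le L(\theta',b)=L^*(b')+L(\theta',a)$. By (1), (9) and Pinsker's inequality, $L(\theta',a)\le L^*(a)+72|E|\lambda$. By (8), the harmonic sums in $\Phi$ contribute at most
$$2\sum_va_v/b'_v\le16|V|\lambda\le8|E|\lambda.$$

Under either loss, the excess over $L^*(a)$ is at most $80|E|\lambda$. The lemma follows from (5). $\square$

Let $n^0$ be the counts in the initial state, and let $a^1,a^2,\ldots$ be the blocks removed during the first $T$ steps. Then $\sum_ia^i\le N+n^0$ coordinatewise. Telescoping $\Phi$, and using Lemma A.1 with the superadditivity and monotonicity of $L^*$, gives
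$$\sum_{t=0}^{T-1}\ell(p_{s_t},y_{t+1})\le C\tau\log\tau+L^*(N+n^0)+\frac{160|E|(T+3\tau)}{\tau}.$$

Take an environment that attains $L^*(N)$, and mix each of its distributions with the uniform distribution, giving the latter weight $1/\tau$. Under either loss, this raises each loss by at most $2/\tau$ and makes each loss at most $\log(m\tau)$. Thus
$$L^*(N+n^0)\le L^*(N)+2T/\tau+3\tau\log(m\tau).$$
The regret bound follows.

### A.3 Counting states

For an integer $h\in[\tau/2,3\tau]$, let $\Lambda_h=\{z\in\Lambda_+:|z|=h\}$.

**Lemma A.2.** *We have $|\Lambda_h|\le C\tau^D$. For every nonzero $k\in\mathcal U$ and every $W\ge0$,*
$$\#\{z\in\Lambda_h:|\langle k,z\rangle|\le W\}\le C\tau^{D-1}\big(1+W/\|k\|\big).$$

*Proof.* Fix a basis $u_1,\ldots,u_D$ of the lattice of integer circulations with coordinate sum zero. Any two points of $\Lambda_h$ differ by an integer combination of these vectors with coefficients $O(\tau)$. This proves the first claim.

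For the second, suppose the set contains a point $z$, and let $\kappa=\max_i|\langle k,u_i\rangle|$. Every unit vector $u\in\mathcal U$ can be written as $(\sum_eu_e)\,z/h+u'$, where $u'$ has coordinate sum zero and $\|u'\|\le C$. Hence $\|k\|\le C_0(W/\tau+\kappa)$ for a constant $C_0$.

If $\|k\|\le2C_0W/\tau$, the desired bound follows from the first claim. Otherwise $\kappa\ge\|k\|/(2C_0)$. Choose a basis vector attaining $\kappa$, and fix the coefficients of the other $D-1$ vectors in one of $O(\tau^{D-1})$ ways. The remaining coefficient then takes at most $1+2W/\kappa$ values. $\square$

A state is determined by the circulation $z$ and the simple path of Section A.1. The number of simple paths is a constant, so it suffices to count the vectors $z$ that arise. By (6) and (7), $\tau/2\le|z|\le3\tau$. Put $j=|z|-\tau$, so that $-|V|<j\le2\tau$.

Every edge lies on a cycle, so each coordinate $z\mapsto z_e$ is a nonzero linear functional on $\mathcal U$. Lemma A.2 therefore gives, for $B\ge1$,
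$$\#\{z\in\Lambda_h:\min_ez_e<2B\}\le C\tau^{D-1}B.\tag{10}$$
In particular, only $O(\tau^D)$ vectors have $j\le0$ or a zero coordinate.

Now fix $j\ge1$ and $B\in\{1,2,4,\ldots\}$. Let $M(j,B)$ count the vectors $z$ that arise from states and satisfy $|z|=\tau+j$ and $B\le\min_ez_e<2B$. For such a vector, set $\mu=j/(12\tau)\le1/6$ and consider the convex body
$$\mathcal K=\big\{\lambda z+u:\ \mu\le\lambda\le2\mu,\ u\in\mathcal U,\ \|u\|\le\mu\sqrt B\big\}.$$

We claim that $\mathcal K$ contains no lattice point. Suppose $a=\lambda z+u\in\mathcal K\cap\Lambda$. Since $\sqrt B\le z_e$,
$$0\le a_e\le3\mu z_e\le b_e/2.$$
By (6),
$$|a_e-\lambda b_e|\le2\lambda+\mu\sqrt B\le3\lambda\sqrt{b_e}.$$
As $\lambda\le1/3$, the block $a$ is representative. Also $|a|\le9\mu\tau\le j$, so $|n|-|a|\ge\tau$. Forget would then not have stopped at $n$, which proves the claim.

By flatness, some nonzero $k\in\Lambda^*$ satisfies $\mu|\langle k,z\rangle|+2\mu\sqrt B\|k\|\le\omega$. With $W=\omega/\mu=12\omega\tau/j$, this gives
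$$|\langle k,z\rangle|\le W,\qquad\|k\|\le W/\sqrt B.$$

The lattice $\Lambda^*$ is fixed and has rank $D+1\ge2$. Summing over dyadic shells shows that $\sum_{0<\|k\|\le r}\|k\|^{-1}\le Cr^D$ for every $r>0$. Lemma A.2 and a union bound over $k$ yield
$$M(j,B)\le C\tau^{D-1}W\big(W/\sqrt B\big)^D\le C\tau^{D-1}B^{-D/2}(\tau/j)^{D+1}.$$
Combining this with (10),
$$M(j,B)\le C\tau^{D-1}B\,\min\big\{1,(J_B/j)^{D+1}\big\},\qquad J_B=\tau B^{-(D+2)/(2D+2)}.$$

The sum of the minimum over $j\ge1$ is at most its integral over $(0,\infty)$, which is at most $2J_B$. Therefore
$$\sum_{j\ge1}M(j,B)\le C\tau^DB^{D/(2D+2)}.$$
Summing this geometric series over powers of two $B\le3\tau$ gives $C\tau^{D+D/(2D+2)}$. This completes the proof of Theorem 3.1. $\square$

## B Proof for Theorem 4.1

Let $\mathcal X$ be the set of reachable pairs $x=(s,v)$ of an agent state and a context. Then $|\mathcal X|\le K|V|$. Write $x\cdot w$ for the pair reached from $x$ by the word $w$. Single outcomes define a directed graph on $\mathcal X$. All losses on its edges are finite, since the regret rate is finite.

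Let $\gamma$ be a simple cycle in this graph, of length $q$. Its context-edge counts form a vector $a\in\Lambda_+$ with $|a|=q$. Consider a sequence that reaches $\gamma$ and then repeats it forever. Continuity and homogeneity of $L^*$ give
$$\sum_{((s,v),y)\in\gamma}\ell(p_s,y)-L^*(a)\le Rq.\tag{11}$$

Let $\Omega$ be the set of environments with $\theta_v(y)\ge1/(2m)$ for all $v,y$. It has positive $D$-dimensional volume. Write $\|\theta-\theta'\|_1=\sum_v\|\theta_v-\theta'_v\|_1$.

### B.1 Marginal predictions

Fix $\theta\in\Omega$. For $x=(s,v)$, define
$$\Delta(x)=\|p_s-\theta_v\|_1,\qquad g(x,y)=\ell(p_s,y)-\ell(\theta_v,y).$$
Both losses are proper, so $\sum_y\theta_v(y)g(x,y)\ge0$.

Put $\delta=p_s-\theta_v$, and let $y^*(x)$ minimize $\delta(y)$. Since $\delta$ sums to zero, $-\delta(y^*)\ge\Delta(x)/(2m)$ and $\max_y\delta(y)\ge0$. For logarithmic loss, $g(x,y^*)\ge-\delta(y^*)$. For square loss,
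$$g(x,y^*)=\|\delta\|^2+2\sum_y\theta_v(y)\big(\delta(y)-\delta(y^*)\big)\ge-\delta(y^*)/m.$$
In both cases $g(x,y^*)\ge\Delta(x)/(2m^2)$.

Define a Markov chain on $\mathcal X$ by drawing the next outcome from $\frac12\theta_v+\frac12\mathbf 1_{y^*(x)}$. Let $X$ have a stationary distribution of this chain, and let $Y$ be the next outcome. Then
$$\mathbb E\,g(X,Y)\ge\mathbb E\,\Delta(X)/(4m^2).$$

By stationarity, the law of $(X,Y)$ is a circulation on the graph of pairs. We may therefore generate $(X,Y)$ by drawing a random simple cycle $\Gamma$ and then a uniform edge of $\Gamma$. For a cycle $\gamma$ with counts $a$, let
$$G(\gamma)=\big(L(\theta,a)-L^*(a)\big)/|a|\ge0.$$
Inequality (11) says that $G(\gamma)$ plus the average of $g$ over $\gamma$ is at most $R$. Taking expectations,
$$\frac{\mathbb E\,\Delta(X)}{4m^2}+\mathbb E\,G(\Gamma)\le R.\tag{12}$$

### B.2 Joint predictions

The joint prediction of order $|V|$ from $x$ is specified by the marginal predictions at $x\cdot w$, over all words $w$ shorter than $|V|$, including the empty word. We measure its error by
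$$J_\theta(x)=\sum_{|w|<|V|}\Delta(x\cdot w).$$
Each context is reached from $x$ by some such word. The triangle inequality therefore gives, for all $x$, $\theta$ and $\theta'$,
$$\|\theta-\theta'\|_1\le J_\theta(x)+J_{\theta'}(x).\tag{13}$$

The chain gives every outcome probability at least $1/(4m)$. By stationarity, $\mathbb E\,\Delta(X\cdot w)\le(4m)^{|w|}\,\mathbb E\,\Delta(X)$ for each fixed word $w$. With (12), this yields $\mathbb E\,J_\theta(X)\le C_1R$ for a constant $C_1$.

By Markov's inequality and a union bound, some simple cycle $\gamma_\theta$ has both $G(\gamma_\theta)\le3R$ and average $J_\theta$ at most $3C_1R$. Let $q_\theta$ be its length. At least half of its $q_\theta$ distinct vertices lie in
$$\mathcal X_\theta=\{x\in\mathcal X:J_\theta(x)\le6C_1R\}.$$
Hence
$$|\mathcal X_\theta|\ge q_\theta/2.\tag{14}$$

### B.3 Cycle lengths

Let $a$ be the counts of $\gamma_\theta$ and let $q=q_\theta$. Under either loss, $\mathbf d(p,p')\ge\|p-p'\|_\infty^2$. Thus (1) gives
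$$\sum_{v:\,a_v>0}\frac{a_v}q\,\|\theta^a_v-\theta_v\|_\infty^2\le3R.\tag{15}$$
In particular, $|a_{vy}-a_v\theta_v(y)|\le q\sqrt{3R}$ for every edge. Since $a$ is a nonnegative circulation, the context $v'=v\cdot y$ satisfies
$$\frac{a_{v'}}q\ge\frac{a_{vy}}q\ge\frac1{2m}\cdot\frac{a_v}q-\sqrt{3R}.$$

Some context has $a_v/q\ge1/|V|$, and every other context is fewer than $|V|$ edges away from it. For $R_0$ small enough, it follows that $a_v/q\ge1/C$ for all $v$. Then $\theta^a$ is defined in every context, and (15) gives
$$\|\theta^a-\theta\|_1\le C\sqrt R.$$

At most $CQ^{D+1}$ vectors $a\in\Lambda_+$ satisfy $1\le|a|\le Q$. The environments with $q_\theta\le Q$ therefore lie in a finite union of balls with total volume at most $CQ^{D+1}R^{D/2}$. Choose $Q$ to be a small constant multiple of $R^{-D/(2D+2)}$, so that this volume is at most half that of $\Omega$. By (14),
$$\int_\Omega|\mathcal X_\theta|\,d\theta\ge\frac{Q}{4}\,\mathrm{vol}(\Omega).$$

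On the other hand, (13) shows that for each $x$, the closed set $\{\theta\in\Omega:x\in\mathcal X_\theta\}$ has diameter at most $12C_1R$. Therefore
$$\int_\Omega|\mathcal X_\theta|\,d\theta\le C|\mathcal X|R^D\le CKR^D.$$
Comparing the last two displays gives $K\ge C^{-1}R^{-D-D/(2D+2)}$. $\square$

## C Proof for Proposition 3.2

The states are the $K$ vectors $n\in\mathbb N^2$ with $|n|=K-1$. The agent starts at any such vector $n^0$ and predicts by (2). At step $t$ it adds the observed outcome, obtaining counts $n'$ with $|n'|=K$. It then draws an imagined outcome $\hat Y_t$ from $u_t=n'/K$ and removes it.

The predictive probability of the removed outcome, given the remaining counts, is
$$P(\mathbf 1_{\hat Y_t}\mid n'-\mathbf 1_{\hat Y_t})=\frac{n'_{\hat Y_t}}{K+1}=\frac{K}{K+1}\,u_t(\hat Y_t).$$
Given $u_t$, the expectation of $-\log u_t(\hat Y_t)$ is the entropy $L^*(u_t)$. Since $\Phi$ is bounded on the states, (3) gives
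$$\mathbb E\sum_{t=0}^{T-1}\ell(p_{s_t},y_{t+1})\le\sum_{t=0}^{T-1}\mathbb E\,L^*(u_t)+T\log(1+1/K)+O_K(1).$$

The expected removed counts satisfy $\sum_t\mathbb E\,u_t=\mathbb E\sum_t\mathbf 1_{\hat Y_t}\le N+n^0$. Concavity, superadditivity and monotonicity of $L^*$ imply
$$\sum_t\mathbb E\,L^*(u_t)\le L^*(N+n^0).$$
Finally, $L^*$ is homogeneous and uniformly continuous on bounded sets, so $L^*(N+n^0)=L^*(N)+o(T)$ uniformly over sequences. Subtracting $L^*(N)$ and dividing by $T$ proves the proposition. $\square$
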